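# Exact Lagrangian Relaxation and a Globally Convergent Dual SQP Method for Identifying Bounded Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of a coefficient with a known bound $|q|\le M$ in a bilinear state equation $Au+qBu=f$, where $B$ is compact. The equation and the bound are rewritten as pointwise quadratic inequalities. Their Lagrangian is then minimized, for a sequence of multipliers, over a ball containing the solution. We show that the underlying convex relaxation is exact if a linear differential inequality has a uniqueness property for vector-valued functions. For solutions strictly inside the a priori bounds, this condition is also necessary, except for the borderline value of one constant. If it holds, the method, stopped by a discrepancy principle, converges weakly as the noise level $\delta$ tends to zero and the multiplier space is refined. It needs no good initial guess, nonlinearity condition or source condition.

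We verify the condition for every bounded measurable potential in the Schrödinger equation on a smooth domain, provided zero is not a Dirichlet eigenvalue. The data are either full Cauchy data in dimension $d\ge2$, or Cauchy data on an arbitrary boundary arc of a simply connected planar domain. In these cases the Calderón problem is equivalent to a convex feasibility problem. For $d\ge3$ we prove a logarithmic error estimate. If the domain is a ball and the potential vanishes near its boundary, a number of quadratic programs polynomial in $|\log\delta|$ suffices. The condition also holds for one boundary measurement for the wave equation, under the usual geometric, regularity and positivity assumptions.

**Keywords:** Parameter Identification, Sequential Quadratic Programming, Iterative Regularization, Lagrangian Duality, Calderón Problem, Carleman Estimates.

**AMS Subject Classification:** 35R30, 65J20, 90C22, 90C55

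## 1 Introduction

Identifying a coefficient of a differential equation from indirect observations is an unstable problem, and it is nonlinear even if the equation is linear. Regularization deals with the instability. The nonlinearity is the reason why the general theory of iterative regularization is local. That theory asks for an initial guess close to the solution, and for conditions on the nonlinearity that are rarely available for boundary observations.

Burger and Mühlhuber [8] proposed to treat state and parameter as independent unknowns, and to regularize by sequential quadratic programming (SQP). They made the quadratic programs convex by a Levenberg–Marquardt term and proved local convergence of one of the resulting methods. In their coefficient examples, the state is observed where the parameter acts.

Their formulation raises a question that disappears once the state is eliminated. *Are there multipliers for which a single quadratic program, the minimization of the Lagrangian, approximately solves the nonlinear identification problem, and can the problem be solved by searching for them?*

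We answer this question for bilinear state equations, after enlarging the set of multipliers. The main results are the following.

* The Lagrangian relaxation is exact if a linear uniqueness condition holds, and this condition is nearly necessary (Theorem 3.2). Exactness is equivalent to the existence of the multipliers just described (Theorem 3.3).
* Whenever the relaxation is exact, an explicit sequence of quadratic programs is a globally and weakly convergent regularization method (Corollary 3.4).
* The relaxation is exact for the Calderón problem with any bounded potential for which the Dirichlet problem is uniquely solvable. This holds for full data in every dimension $d\ge2$, and for local data on simply connected planar domains (Theorem 4.3). For $d\ge3$ we obtain an error estimate with finitely many experiments (Theorem 4.4).

The same method applies to a hyperbolic problem with a single measurement (Theorem 4.6). Carleman weights and complex geometrical optics solutions appear only in the proofs. The method does not use them.

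Section 2 introduces the method, and Section 3 contains its convergence analysis. The applications are treated in Section 4, and Section 5 discusses limitations.

### 1.1 Notations and Definitions

Let $\Omega\subset\mathbb R^d$ be a bounded domain, whose points are denoted by $y$. Let $X$, $Z$ and $H$ be separable real Hilbert spaces, and put $Q=L^2(\Omega)$ and $Y=L^2(\Omega;H)$. The space $H$ carries the variable on which the parameter does not depend, such as the number of the experiment or the time. We fix an orthonormal basis of $H$, and we write $v_\xi(y)=\langle v(y),\xi\rangle_H$ for $v\in Y$ and $\xi\in H$.

The state equation is
$$Au+q\,Bu=f,\qquad |q|\le M\ \text{ a.e. in }\Omega. \tag{1.1}$$
Here $M>0$ and $f\in Y$ are given, $A,B:X\to Y$ are bounded linear operators, and $B$ is compact. The observation operator $E:X\to Z$ is bounded and linear.

We write $x=(u,q)$, and $\hat x=(\hat u,\hat q)$ denotes the solution of (1.1) to be identified. The exact data are $z=E\hat u$, and the available data satisfy $\|z-z^\delta\|_Z\le\delta$. Let $\mathcal B=\{x\in X\times Q:\|x\|\le R\}$, where $R>0$ is any radius with $\hat x\in\mathcal B$. We do not assume that (1.1) is solvable for other parameters.

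Fix a compact injective linear operator $J$ on $X\times Q$ and set $|x|_w=\|Jx\|$. This norm induces the weak topology on $\mathcal B$ and makes $\mathcal B$ a compact metric space. An *ensemble* is a Borel probability measure $\mu$ on $\mathcal B$. By separability, the weak and strong Borel sets coincide. Integration with respect to $\mu$ is denoted by $\mathbb E$.

### 1.2 Local Methods

The convergence proofs for the Levenberg–Marquardt method [11], for its SQP variant [8] and for the all-at-once iterations in [17] rely on restrictions on the nonlinearity, typically of tangential cone type. Kaltenbacher [18] treated boundary observations by enlarging the parameter space so that a range invariance condition holds. These results for iterative methods are local.

### 1.3 Global Methods and Convex Relaxations

Globally valid reconstruction methods exist for particular problems. Nachman's method [25] computes the boundary values of the special solutions of Sylvester and Uhlmann [29]. Convexification [20] and the algorithm of Baudouin, de Buhan and Ervedoza [5] build a known Carleman weight into the objective functional. In each case, the algorithm is derived from a particular uniqueness proof.

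Closest to our aim are two convex formulations of the Calderón problem. Harrach [12] proved equivalence to a convex semidefinite program for finitely many unknowns; see also [13] for a global solver in the discretized setting. Alberti, Petit and Sanna [1] lifted the product $qu$ and minimized a nuclear norm. They proved exactness under a non-degenerate source condition, which they verified for a model with interior data and left open for boundary data. Our relaxation is a different one, and it needs neither finite dimensionality nor a source condition. Relaxations have also been used to compute lower bounds [19] and as a heuristic in seismic imaging [9].

Several of our ingredients come from optimization and control. The relaxation is of Shor's type [28]. Quadratic constraints like those of Lemma 2.1 are used to bound the performance of photonic devices [3, 4, 21]. That multipliers become lossless when the class of perturbations is enlarged is a principle of robust control [23]. Recovering primal solutions from a cutting plane method is standard [26]. Our contribution is the exactness of the relaxation for identification problems, together with the resulting regularization theory.

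### 1.4 The Ellipsoid Update

Let $\mathbb S$ be a Euclidean space of dimension $m\ge2$. For $\lambda\in\mathbb S$ and a positive definite operator $S$ on $\mathbb S$, put
$$\mathcal E(\lambda,S)=\{\lambda':\langle\lambda'-\lambda,S^{-1}(\lambda'-\lambda)\rangle\le1\}.$$
For $g\in\mathbb S\setminus\{0\}$ define
$$\lambda^+=\lambda+\frac{Sg}{(m+1)\langle g,Sg\rangle^{1/2}},\qquad S^+=\frac{m^2}{m^2-1}\Big(S-\frac2{m+1}\,\frac{Sg\otimes Sg}{\langle g,Sg\rangle}\Big). \tag{1.2}$$
We use the following classical result (cf. [10, Chapter 3]).

**Theorem 1.1.** *The operator $S^+$ is positive definite, and $\mathcal E(\lambda^+,S^+)$ contains every $\lambda'\in\mathcal E(\lambda,S)$ with $\langle\lambda'-\lambda,g\rangle\ge0$. Its volume is at most $e^{-1/(2m+2)}$ times that of $\mathcal E(\lambda,S)$.*

## 2 The Dual SQP-Approach to Parameter Identification

A classical SQP step replaces $qBu$ by a linear expression and ignores the error. We keep a bound for the error instead. If $(Bu)_\xi$ is replaced by a number $s$, the corresponding component of (1.1) changes by at most $M|(Bu)_\xi-s|$. For $x\in X\times Q$ and $(\xi,s)\in H\times\mathbb R$, we therefore define
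$$\gamma(x;\xi,s)=|(Au-f)_\xi+sq|^2-M^2|(Bu)_\xi-s|^2\ \in L^1(\Omega). \tag{2.1}$$
This is a quadratic polynomial in $x$ and a quadratic form in $(\xi,s)$.

**Lemma 2.1.** *A pair $x\in X\times Q$ satisfies (1.1) if and only if, at almost every point of $\Omega$, $\gamma(x;\xi,s)\le0$ for all $(\xi,s)$.*

*Proof.* If (1.1) holds, then $\gamma=(q^2-M^2)|(Bu)_\xi-s|^2\le0$. Conversely, the choice $(\xi,s)=(0,1)$ gives $|q|\le M$, and the choice $s=(Bu)_\xi(y)$ gives $(Au+qBu-f)_\xi(y)=0$. □

We impose these inequalities in the mean over small cells. A *level* consists of a finite partition $\mathcal P$ of $\Omega$ into cells of positive measure and a positive integer $N\le\dim H$. The largest diameter of a cell is denoted by $\rho$. A sequence of levels is *exhaustive* if $\rho\to0$ and $N\to\dim H$.

Identify $\mathbb R^N$ with the span of the first $N$ basis vectors of $H$. For $K\in\mathcal P$, let $c_K(x)$ be the symmetric matrix of the quadratic form
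$$\mathbb R^N\times\mathbb R\ni(\xi,s)\mapsto\frac1{|K|}\int_K\gamma(x;\xi,s)\,dy .$$
We collect these matrices and the data misfit in the block diagonal matrix
$$c(x)=\operatorname{diag}\big(\|Eu-z^\delta\|_Z^2-\delta^2,\ (c_K(x))_{K\in\mathcal P}\big). \tag{2.2}$$

Let $\mathbb S$ be the space of symmetric matrices with this block structure. It carries the Frobenius inner product and the semidefinite order $\preceq$, and its dimension is
$$m=1+\tfrac12|\mathcal P|(N+1)(N+2).$$
Lemma 2.1 and the noise bound give $c(\hat x)\preceq0$. The *Lagrangian* is
$$\mathcal L(x,\lambda)=\langle\lambda,c(x)\rangle,\qquad\lambda\in\mathbb S .$$

**Method 1 (Dual SQP Method).** Let $\delta>0$ and a level be given. Set $\lambda_0=0$, and let $S_0$ be the identity on $\mathbb S$. For $k=0,1,\dots$ carry out the following steps.

1. If $\lambda_k\succeq0$, let $x_k$ solve the quadratic programming problem
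$$\mathcal L(x,\lambda_k)\to\min_{x\in\mathcal B}, \tag{2.3}$$
and put $g_k=c(x_k)$. Otherwise put $g_k=vv^T$, where $v$ is a unit eigenvector of $\lambda_k$ that has a negative eigenvalue and is supported in one block.
2. Stop if the iterates $x_j$ computed so far admit weights $\theta_j\ge0$ with $\sum_j\theta_j=1$ and
$$\sum_j\theta_j\,c(x_j)\preceq\delta^2I. \tag{2.4}$$
In this case put $k_*=k$ and return $x^\delta=(u^\delta,q^\delta)=\sum_j\theta_jx_j$.
3. Otherwise compute $(\lambda_{k+1},S_{k+1})$ from $(\lambda_k,S_k,g_k)$ by (1.2).

Since $\lambda_0=0$, the first iterate is an arbitrary point of $\mathcal B$. Step 3 is well defined, because $c(x_k)=0$ would have stopped the iteration.

The test (2.4) is a finite-dimensional linear matrix inequality for the weights. It is a discrepancy principle, since its first block says that the mean square residual is at most $2\delta^2$. In contrast to the methods of [8], no linearized equation is imposed in (2.3). The state equation enters only through the Lagrangian.

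### 2.1 Solvability of the Quadratic Programming Problems

Problem (2.3) has the structure of a trust region problem [24]. It therefore reduces to a convex problem with a Levenberg–Marquardt term.

**Proposition 2.2.** *Let $\lambda\succeq0$. Then $\mathcal L(\cdot,\lambda)$ attains its minimum on $\mathcal B$, and the minimal value is at most zero. A point $x_*\in\mathcal B$ is a minimizer if and only if there is $\beta\ge0$ with $\beta(R-\|x_*\|)=0$ such that $\mathcal L(\cdot,\lambda)+\beta\|\cdot\|^2$ is convex on $X\times Q$ and stationary at $x_*$.*

*Proof.* Let $0\le\chi\in L^\infty(\Omega)$. The first term of $\int\chi\,\gamma(x;\xi,s)\,dy$ is convex and continuous in $x$. The second is weakly continuous on $\mathcal B$, because $B$ is compact. Hence
$$x\mapsto\int_\Omega\chi\,\gamma(x;\xi,s)\,dy\quad\text{is weakly lower semicontinuous on }\mathcal B. \tag{2.5}$$
Diagonalizing the blocks of $\lambda$ shows that $\mathcal L(\cdot,\lambda)$ is a finite sum of such functionals and a nonnegative multiple of the first block of (2.2). Thus a minimizer exists, and its value is at most $\langle\lambda,c(\hat x)\rangle\le0$.

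At a minimizer $x_*$, the first-order condition provides $\beta\ge0$ with $\beta(R-\|x_*\|)=0$ such that $\mathcal M=\mathcal L(\cdot,\lambda)+\beta\|\cdot\|^2$ is stationary. If $\|x_*\|<R$, minimality gives $\mathcal M''\ge0$. If $\|x_*\|=R$, then
$$\tfrac12\mathcal M''(x-x_*,x-x_*)=\mathcal M(x)-\mathcal M(x_*)\ge0\qquad\text{whenever }\|x\|=R.$$
The multiples of these differences include all vectors not orthogonal to $x_*$. Such vectors are dense, so again $\mathcal M''\ge0$.

Conversely, the stated conditions imply $\mathcal L(x,\lambda)-\mathcal L(x_*,\lambda)\ge\beta(\|x_*\|^2-\|x\|^2)\ge0$ on $\mathcal B$. □

## 3 Convergence Analysis

We first show that Method 1 always terminates. Its weights $\theta_j$ then define an ensemble with
$$\mathbb E\,c(x)\preceq\delta^2I. \tag{3.1}$$
The rest of the analysis determines when such ensembles must concentrate at $\hat x$. Note that (3.1) implies
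$$\big(\mathbb E\|Eu-z\|_Z^2\big)^{1/2}\le(1+\sqrt2)\,\delta\le3\delta. \tag{3.2}$$

### 3.1 Preliminary Results

**Lemma 3.1.** *Let $\bar c=\max\{\delta^2,\sup_{x\in\mathcal B}\|c(x)\|\}$. Then Method 1 stops with*
$$k_*\le2m(m+1)\log\frac{4\sqrt m\,\bar c}{\delta^2}.$$

*Proof.* Suppose the method has not stopped at the indices $0,\dots,k-1$. The largest eigenvalue of $C\in\mathbb S$ is the maximum of $\langle\lambda,C\rangle$ over all $\lambda\succeq0$ in $\mathbb S$ with trace one. Since (2.4) fails, the minimax theorem gives such a matrix $\lambda^*$ with $\langle\lambda^*,c(x_j)\rangle>\delta^2$ for all iterates with $j<k$.

Put $r=\delta^2/(4\sqrt m\,\bar c)$, and consider any $\lambda=\frac12\lambda^*+rI+\lambda'$ with $\lambda'\in\mathbb S$ and $\|\lambda'\|\le r$. Then $\lambda\succeq0$. The matrices have order at most $m$, so
$$\|rI+\lambda'\|\le2r\sqrt m=\frac{\delta^2}{2\bar c}\le\frac12 .$$
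It follows that $\|\lambda\|\le1$ and $\langle\lambda,c(x_j)\rangle>0$.

For both kinds of steps $j<k$ we therefore have
$$\langle\lambda,g_j\rangle\ge0\ge\langle\lambda_j,g_j\rangle.$$
If $g_j=c(x_j)$, the second inequality comes from Proposition 2.2. By Theorem 1.1 and induction, $\mathcal E(\lambda_k,S_k)$ contains all these $\lambda$, which form a ball of radius $r$. Comparing volumes gives $r^m\le e^{-k/(2m+2)}$, and the bound follows. □

The proof uses only $\mathcal L(x_k,\lambda_k)\le0$. Problem (2.3) need not be solved more accurately than that.

### 3.2 Exact Data

An ensemble is a *relaxed solution* if $Eu=z$ almost surely and
$$\mathbb E\,\gamma(x;\xi,s)\le0\ \text{ a.e. in }\Omega,\qquad\text{for every }(\xi,s)\in H\times\mathbb R. \tag{3.3}$$
The relaxed solutions form a convex set, which contains the Dirac measure at $\hat x$. We call the relaxation *exact* if there is no other relaxed solution.

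**Condition $U(L)$.** Let $(w_j,h_j)_{j\ge1}$ be any square summable sequence in $X\times Q$ such that $\sum_jh_j^2\in L^\infty(\Omega)$, $Ew_j=0$ for all $j$, and
$$\sum_j|(Aw_j+h_jB\hat u)_\xi|^2\le L^2\sum_j|(Bw_j)_\xi|^2\ \text{ a.e. in }\Omega,\qquad\text{for every }\xi\in H. \tag{3.4}$$
Then $(w_j,h_j)=0$ for all $j$.

With a single term and $L=M$, (3.4) is the inequality satisfied by the difference between $\hat x$ and another solution of (1.1). Many uniqueness proofs start from this inequality. Condition $U(L)$ asks that uniqueness persist for vector-valued functions.

**Theorem 3.2 (Exactness).**

*(a) If $U(M)$ holds, the relaxation is exact.*

*(b) If the relaxation is exact, $\|\hat q\|_{L^\infty}<M$ and $\|\hat x\|<R$, then $U(L)$ holds for every $L\in(0,M)$.*

*Proof.* Write $x-\hat x=(w,h)$ and $\sigma=s-(B\hat u)_\xi$. The state equation for $\hat x$ gives
$$\gamma(x;\xi,s)=|(Aw)_\xi+sh+\sigma\hat q|^2-M^2|(Bw)_\xi-\sigma|^2. \tag{3.5}$$

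(a) Let $\mu$ be a relaxed solution. Choose an orthonormal basis $(\psi_j)$ of $L^2(\mu)$ with $\psi_1=1$, and put $(w_j,h_j)=\mathbb E[\psi_j\,(w,h)]$. This sequence is square summable, and $Ew_j=0$. By Parseval's identity, (3.3) becomes
$$|(Aw_1)_\xi+sh_1+\sigma\hat q|^2+\sum_{j\ge2}|(Aw_j)_\xi+sh_j|^2\le M^2\Big(|(Bw_1)_\xi-\sigma|^2+\sum_{j\ge2}|(Bw_j)_\xi|^2\Big).$$

At almost every $y$, the sequences $(Aw_j(y))$, $(Bw_j(y))$ and $(h_j(y))$ are square summable, so both sides are continuous in $(\xi,s)$. Using a countable dense set, we see that the inequality holds outside one null set for all $(\xi,s)$ simultaneously.

The choice $(\xi,s)=(0,1)$ gives $\sum_jh_j^2\le4M^2$. The choice $s=(B\hat u)_\xi(y)$ makes $\sigma(y)=0$ and gives (3.4) with $L=M$. By $U(M)$ the sequence vanishes, so $x=\hat x$ almost surely.

(b) Suppose that a nonzero sequence $d_j=(w_j,h_j)$ violates $U(L)$. Omit its zero terms and normalize it so that $\sum_j\|d_j\|^2=1$. For $0<t\le R-\|\hat x\|$, consider the ensemble with mass $\|d_j\|^2/2$ at each of the points $\hat x\pm td_j/\|d_j\|$.

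These points reproduce the data. The terms of (3.5) that are linear in $(w,h)$ cancel in the mean, so
$$\mathbb E\gamma=\sigma^2(\hat q^2-M^2)+t^2\sum_j|(Aw_j+h_jB\hat u)_\xi+\sigma h_j|^2-t^2M^2\sum_j|(Bw_j)_\xi|^2 .$$
Since $L<M$, there is a constant $C$ with $(a+b)^2\le(M/L)^2a^2+Cb^2$ for all real $a,b$. Hence (3.4) yields
$$\mathbb E\gamma\le\sigma^2\Big(\hat q^2-M^2+Ct^2\sum_jh_j^2\Big).$$
For small $t$ this is nonpositive, and we have found a second relaxed solution. □

Both (3.3) and the condition $\mathbb E\|Eu-z\|_Z^2=0$ are linear in the first and second moments of $\mu$. In these variables, the relaxation is a semidefinite feasibility problem. The proof of (a) uses only $\mathbb E\|x\|^2<\infty$, and every mean and positive semidefinite trace class covariance belong to a Gaussian measure. Thus, under $U(M)$, the semidefinite problem has exactly one feasible point, with mean $\hat x$ and covariance zero.

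### 3.3 Convergence for Noisy Data

Let $c^0$ and $\mathcal L^0$ denote the matrix (2.2) and the Lagrangian formed with $\delta=0$ and exact data.

**Theorem 3.3.** *The following statements are equivalent.*

*(i) The relaxation is exact.*

*(ii) Let $0<\delta_n\to0$, let $\|z^{\delta_n}-z\|_Z\le\delta_n$, and let ensembles $\mu_n$ satisfy (3.1) for these data along an exhaustive sequence of levels. Then $\mathbb E_{\mu_n}|x-\hat x|_w^2\to0$.*

*(iii) For every $\varepsilon>0$ there are a level and a multiplier $\lambda\succeq0$ such that*
$$|x-\hat x|_w^2\le\mathcal L^0(x,\lambda)+\varepsilon\qquad\text{for all }x\in\mathcal B. \tag{3.6}$$

*Proof.* (i) ⇒ (ii). Since $\mathcal B$ is a compact metric space, every subsequence of $(\mu_n)$ has a further subsequence converging weakly to an ensemble $\mu$. Along it,
$$\mathbb E_\mu F\le\liminf\mathbb E_{\mu_n}F$$
for every bounded, weakly lower semicontinuous $F$. In particular, (3.2) gives $Eu=z$ almost surely with respect to $\mu$.

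Fix $s\in\mathbb R$, a finite linear combination $\xi$ of basis vectors, and $0\le\chi\in C(\overline\Omega)$. Let $\chi_n$ be equal, on each cell of the $n$-th level, to one of the values of $\chi$ on that cell. Then $\chi_n\to\chi$ uniformly. For large $n$, (3.1) gives
$$\mathbb E_{\mu_n}\int_\Omega\chi_n\,\gamma(x;\xi,s)\,dy\le\delta_n^2\,(|\xi|^2+s^2)\,|\Omega|\,\|\chi\|_\infty .$$

The function $\gamma(x;\xi,s)$ is bounded in $L^1(\Omega)$, uniformly for $x\in\mathcal B$. We may therefore replace $\chi_n$ by $\chi$ with an error that tends to zero. By (2.5), $\int\chi\,\mathbb E_\mu\gamma\,dy\le0$. This proves (3.3) for our $\xi$, and by continuity for all $\xi$. Thus $\mu$ is the Dirac measure at $\hat x$. Since $|x-\hat x|_w^2$ is weakly continuous on $\mathcal B$, (ii) follows.

(ii) ⇒ (iii). There are a level and $\eta>0$ such that $\mathbb E c^0\preceq\eta I$ implies $\mathbb E|x-\hat x|_w^2\le\varepsilon$. Otherwise we would contradict (ii) with $z^{\delta_n}=z$, because $c\preceq c^0$ for these data.

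Consequently, the convex set of all pairs $(\mathbb Ec^0,\mathbb E|x-\hat x|_w^2)$ does not meet the open convex set
$$\{(C,t)\in\mathbb S\times\mathbb R: C\prec\eta I,\ t>\varepsilon\}.$$
Separating these sets gives $(\lambda,\alpha)\ne0$ such that
$$\langle\lambda,c^0(x)\rangle-\alpha|x-\hat x|_w^2\ge\langle\lambda,C\rangle-\alpha t$$
for all $x\in\mathcal B$, $C\prec\eta I$ and $t>\varepsilon$.

The right-hand side must be bounded above. This forces $\lambda\succeq0$ and $\alpha\ge0$, and its supremum is then $\eta\operatorname{tr}\lambda-\alpha\varepsilon$. At $x=\hat x$ the left-hand side is nonpositive, which excludes $\alpha=0$. Division by $\alpha$ gives (3.6).

(iii) ⇒ (i). A relaxed solution satisfies $\mathbb Ec^0\preceq0$ at every level. Integrating (3.6) gives $\mathbb E|x-\hat x|_w^2\le\varepsilon$ for every $\varepsilon>0$. □

Statement (iii) answers the first part of the question in the introduction. For this multiplier, every minimizer of $\mathcal L^0(\cdot,\lambda)$ on $\mathcal B$ satisfies $|x-\hat x|_w\le\sqrt\varepsilon$. In view of (3.5), the inequality (3.6) has the form of a Carleman estimate, with $\lambda$ as a matrix-valued weight. The next result shows that this weight need not be known.

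**Corollary 3.4 (Global Convergence).** *Let the relaxation be exact, for example because $U(M)$ holds. Run Method 1 for noise levels $\delta\to0$ along any exhaustive sequence of levels. Then, for every choice of the first iterate, the minimizers and the weights,*
$$|x^\delta-\hat x|_w^2\le\sum_j\theta_j|x_j-\hat x|_w^2\to0 .$$
*In particular, $x^\delta\rightharpoonup\hat x$ in $X\times Q$.*

*Proof.* Combine Lemma 3.1, Theorem 3.3 and Jensen's inequality. □

## 4 Applications

If $E$ is injective and $B\hat u\ne0$ almost everywhere, then $U(L)$ obviously holds for all $L$. This covers the identification of a potential from distributed observations of an almost everywhere nonzero state. We now turn to boundary observations.

### 4.1 Identification of Potentials from Boundary Data

Let $\partial\Omega$ be smooth, and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open.

**Assumption 1.** The real potential $\hat q$ satisfies $|\hat q|\le M$, and zero is not a Dirichlet eigenvalue of $-\Delta+\hat q$. Moreover, one of the following holds:

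* $d\ge2$ and $\Gamma=\partial\Omega$;
* $d=2$ and $\Omega$ is simply connected.

Let $(g_i)\subset C_c^\infty(\Gamma)$ be a real orthonormal basis of $L^2(\Gamma)$, extended by zero to $\partial\Omega$. The state $\hat u_i\in H^2(\Omega)$ of the $i$-th experiment solves
$$-\Delta\hat u_i+\hat q\hat u_i=0\ \text{ in }\Omega,\qquad\hat u_i=g_i\ \text{ on }\partial\Omega. \tag{4.1}$$
For each experiment we observe
$$E_0u=(u|_{\partial\Omega},\ \partial_\nu u|_\Gamma)\in L^2(\partial\Omega)\times L^2(\Gamma).$$

To write this in the form (1.1), take $H=\ell^2$, $X=\ell^2(H^2(\Omega))$ and $f=0$, and put
$$Au=(-\Delta u_i/i)_i,\qquad Bu=(u_i/i)_i,\qquad Eu=(E_0u_i)_i .$$
The exact state is $(\alpha_i\hat u_i)_i$, with positive amplitudes $\alpha_i$ that make this sequence square summable. The factors $1/i$ make $B$ compact.

From now on, functions may be complex-valued and may take values in a separable Hilbert space $W$. The symbol $|\cdot|$ then denotes the norm of $W$, and $\|\cdot\|$ that of $L^2(\Omega;W)$. Let $H^2_\Gamma$ be the space of scalar functions in $H^2(\Omega)$ that vanish on $\partial\Omega\setminus\Gamma$.

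Green's formula and $H^2$-regularity for the Dirichlet problem give
$$\|v\|\le C\|v\|_{L^2(\partial\Omega)}\qquad\text{for all }v\in H^2(\Omega)\text{ with }\Delta v=\hat qv. \tag{4.2}$$
Hence every solution in $H^2_\Gamma$ is an $L^2(\Omega)$-limit of linear combinations of the $\hat u_i$.

We call a real function $\varphi\in C^\infty(\overline\Omega)$ *admissible with constants $\kappa,D$* if there are linear maps $G_\pm:L^2(\Omega)\to H^2_\Gamma$ with
$$\Delta G_\pm F=F,\qquad\|e^{\pm\varphi}G_\pm F\|\le\kappa\|e^{\pm\varphi}F\|,\qquad\|G_\pm F\|_{H^2}\le D\|e^{\pm\varphi}F\| .$$

The weights in the next lemma are those of [29] and of [6, 15], and the reflection is as in [16]. We include the short proof. In the plane we write $\zeta=y_1+iy_2$.

**Lemma 4.1.** *Let $\tau\ge1$.*

*(a) If $\Gamma=\partial\Omega$ and $\vartheta$ is a unit vector, then $\varphi=\tau\,\vartheta\cdot y$ is admissible with $\kappa=C/\tau$ and $D=e^{C\tau}$. The constant $C$ depends only on $\Omega$.*

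*(b) Let $\Omega$ lie in the upper half-plane, with $\partial\Omega\setminus\Gamma\subset\mathbb R$. Let $\Phi$ be a nonconstant polynomial with real coefficients such that $\Phi'$ has only simple zeros. Then $\varphi=\tau\operatorname{Re}\Phi$ is admissible with $\kappa=C\tau^{-1/2}$ and $D=e^{C\tau}$, where $C$ does not depend on $\tau$.*

*Proof.* Let $\Omega'\supset\overline\Omega$ be an open ball centred at the origin. We first prove, with norms taken over $\Omega'$, that
$$\|e^{\mp\varphi}w\|\le\kappa\|e^{\mp\varphi}\Delta w\|\qquad\text{for }w\in C_c^\infty(\Omega'). \tag{4.3}$$
Since $-\varphi$ is a weight of the same kind, it suffices to treat $e^{-\varphi}$.

In case (a), $e^{-\varphi}\Delta e^\varphi=(\Delta+\tau^2)+2\tau\,\vartheta\cdot\nabla$ is the sum of a symmetric and a skew-symmetric operator that commute. Thus
$$\|e^{-\varphi}\Delta w\|\ge2\tau\|\vartheta\cdot\nabla(e^{-\varphi}w)\|,$$
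and Poincaré's inequality gives (4.3).

In case (b), put $I_0=\|e^{-\varphi}\Delta w\|$. Every $g\in C_c^\infty(\Omega')$ satisfies $\|g\|\le C\|\partial g\|=C\|\bar\partial g\|$. Applying this to $e^{-\tau\Phi}\partial w$ and $e^{-\tau\overline\Phi}\bar\partial w$, and using $\Delta=4\partial\bar\partial$, we obtain $\|e^{-\varphi}\nabla w\|\le CI_0$. For $v=e^{-\tau\Phi}w$ it follows that
$$\|\partial v\|=\|\bar\partial v\|\le CI_0,\qquad\tau\|\Phi'v\|=\|e^{-\tau\Phi}\partial w-\partial v\|\le CI_0 .$$
An integration by parts gives
$$\|\Phi''v\|^2=-\int\Phi'\,\overline{\Phi''}\,\partial|v|^2\,dy\le CI_0^2/\tau .$$
Since $|\Phi'|^2+|\Phi''|^2$ has a positive lower bound on $\Omega'$, (4.3) follows.

By (4.3) and the Riesz representation theorem, $\Delta v=F$ has a distributional solution in $\Omega'$ that depends linearly on $F\in L^2(\Omega')$ and satisfies $\|e^{\pm\varphi}v\|\le\kappa\|e^{\pm\varphi}F\|$. Interior regularity gives the bound in $H^2(\Omega)$.

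In case (a), we apply this to the extension of $F$ by zero. In case (b), we extend $F$ by zero to the upper half-plane and then oddly across $\mathbb R$, and we take the odd part of $v$. It vanishes on $\mathbb R$. The bounds are preserved up to a constant, because $\varphi$ is even. □

**Lemma 4.2.** *Let $\varphi$ be admissible with constants $\kappa,D$. Let $a,b\in H^2_\Gamma$ be harmonic, and let $w\in H^2(\Omega;W)$. Then the following hold, with $C$ depending only on $\Omega$.*

*(a) $\|e^{-\varphi}w\|\le\kappa\|e^{-\varphi}\Delta w\|+CD\|E_0w\|$.*

*(b) If $\kappa M\le\frac12$, then $\Delta v=\hat qv$ has a solution $v=a+r\in H^2_\Gamma$ with*
$$\|e^{-\varphi}r\|\le2\kappa M\|e^{-\varphi}a\|,\qquad\|r\|_{H^2}\le2DM\|e^{-\varphi}a\| .$$

*(c) If $\kappa L\le\frac12$, $F\in L^2(\Omega;W)$ and $\|e^{-\varphi}(\Delta w-F)\|\le L\|e^{-\varphi}w\|+\eta$, then*
$$\Big|\int_\Omega bF\,dy\Big|\le2\|e^\varphi b\|\big(\kappa L\|e^{-\varphi}F\|+\eta+CLD\|E_0w\|\big)+C\|b\|_{H^2}\|E_0w\| .$$

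*Proof.* Green's formula shows that
$$\Big|\int_\Omega(w\Delta v-v\Delta w)\,dy\Big|\le C\|v\|_{H^2}\|E_0w\|\qquad\text{for }v\in H^2_\Gamma. \tag{4.4}$$
For scalar $w$, (a) follows by taking $v=G_+(e^{-2\varphi}\bar w)$. The general case follows by summing over components.

For (b), solve $r=G_-(\hat q(a+r))$ by a Neumann series in the norm $\|e^{-\varphi}\cdot\|$.

For (c), put $I_1=\|e^{-\varphi}(\Delta w-F)\|$. By (a),
$$I_1\le\kappa L\,I_1+\kappa L\|e^{-\varphi}F\|+CLD\|E_0w\|+\eta ,$$
and the first term on the right can be absorbed. Now write $\int bF=\int b\Delta w-\int b(\Delta w-F)$. The first integral is bounded by (4.4), and the second by $\|e^\varphi b\|\,I_1$. □

**Theorem 4.3 (Exactness for the Calderón Problem).** *Under Assumption 1, Condition $U(L)$ holds for every $L>0$. Consequently, the relaxation is exact and Method 1 converges in the sense of Corollary 3.4.*

*Proof. Step 1: products of harmonic functions.* Take a sequence as in $U(L)$, and regard $h=(h_j)$ as a bounded function with values in $W=\ell^2$. Let $v$ be a finite complex linear combination of the $\hat u_i$. Then $v=(B\hat u)_\xi$ for a finitely supported complex $\xi$, where the notation is extended linearly.

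Put $w^v=((Bw_j)_\xi)_j\in H^2(\Omega;W)$. Adding (3.4) for the real and imaginary parts of $\xi$, we find
$$E_0w^v=0,\qquad|\Delta w^v-vh|\le L|w^v|\ \text{ a.e. in }\Omega. \tag{4.5}$$

Let $\varphi$ be admissible with $\kappa\max\{L,M\}\le\frac12$, and let $a,b\in H^2_\Gamma$ be harmonic. Lemma 4.2(c) gives
$$\Big|\int_\Omega vbh\,dy\Big|\le2\kappa L\,\|h\|_\infty\|e^{-\varphi}v\|\,\|e^\varphi b\| .$$
By (4.2), this extends to every solution $v\in H^2_\Gamma$ of $\Delta v=\hat qv$. Inserting the solution from Lemma 4.2(b), we obtain
$$\Big|\int_\Omega abh\,dy\Big|\le(4L+2M)\,\kappa\,\|h\|_\infty\|e^{-\varphi}a\|\,\|e^\varphi b\| . \tag{4.6}$$

We show below that (4.6) forces $h=0$. Once this is known, (4.5) and Lemma 4.2(a), applied with one of the weights used below, give $w^v=0$ for every $v$. Hence all $w_j$ vanish, which completes the proof.

*Step 2: $d\ge3$.* Given $\omega\in\mathbb R^d$, choose orthonormal vectors $\vartheta,\vartheta'$ perpendicular to $\omega$. For $\tau\ge\max\{1,|\omega|\}$ put $\tau'=(\tau^2-|\omega|^2/4)^{1/2}$. As in [29], set
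$$\varphi=\tau\,\vartheta\cdot y,\qquad a=e^{(\tau\vartheta+i\tau'\vartheta'-i\omega/2)\cdot y},\qquad b=e^{(-\tau\vartheta-i\tau'\vartheta'-i\omega/2)\cdot y}. \tag{4.7}$$
The functions $a$ and $b$ are harmonic, with $|a|=e^\varphi$, $|b|=e^{-\varphi}$ and $ab=e^{-i\omega\cdot y}$. Letting $\tau\to\infty$ in (4.6) shows that the Fourier transform of $h$ vanishes.

*Step 3: $d=2$, reduction to the half-plane.* We may assume the geometry of Lemma 4.1(b). If $\Gamma=\partial\Omega$, a translation suffices.

Otherwise, choose a smooth, bounded, simply connected domain in the upper half-plane whose boundary contains a real segment. A conformal map from $\Omega$ onto this domain extends to a diffeomorphism of the closures. By composing with an automorphism, we can arrange that it maps a closed arc containing $\partial\Omega\setminus\Gamma$ onto the segment.

Harmonicity is conformally invariant, and so is admissibility, up to fixed factors in the constants. Thus, for small $\kappa$, (4.6) holds on the new domain with a different constant and with $h$ multiplied by the positive Jacobian.

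*Step 4: $d=2$, choice of $a$ and $b$.* Fix a point $\zeta_0$ of the open upper half-plane. After a horizontal translation, $\zeta_0=it$ with $t>0$. Constants may now depend on $\zeta_0$. Put
$$\Phi(\zeta)=\tfrac13\zeta^3+t^2\zeta,\qquad\varphi=\tau\operatorname{Re}\Phi .$$
The critical points of $\Phi$ are $\pm it$, and the critical values are $\Phi_\pm=\pm\frac23it^3$. Let $p(\zeta)=1$ or $p(\zeta)=\zeta$, and define the entire function
$$\Psi(\zeta)=\int_{-\infty}^\zeta p(\zeta')\,e^{\tau\Phi(\zeta')}\,d\zeta' .$$

The function $\Psi$ is real on $\mathbb R$. It tends to zero as $\zeta\to\infty$ with $\arg\zeta\to\pi$, and it has complex conjugate limits $\Psi_\pm$ as $\zeta\to\infty$ with $\arg\zeta\to\pm\pi/3$.

The Airy function has the representation
$$\operatorname{Ai}(x)=\frac1{2\pi i}\int_{\infty e^{-i\pi/3}}^{\infty e^{i\pi/3}}e^{\zeta^3/3-x\zeta}\,d\zeta ,$$
and both $\operatorname{Ai}$ and $\operatorname{Ai}'$ have sequences of real zeros tending to $-\infty$ [27, Chapter 9]. Rescaling the integral shows that $\Psi_+-\Psi_-$ is a multiple of $\operatorname{Ai}(-\tau^{2/3}t^2)$ if $p=1$, and of $\operatorname{Ai}'(-\tau^{2/3}t^2)$ if $p=\zeta$. For each $p$, we can therefore let $\tau\to\infty$ along a sequence for which all three limits of $\Psi$ are real. For these $\tau$ we set
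$$a=\tau\operatorname{Im}\Psi,\qquad b=\operatorname{Im}e^{-\tau\Phi}.$$
Both functions are harmonic and vanish on $\mathbb R$.

*Step 5: $d=2$, passage to the limit.* For almost every $\zeta$, the half-line $\{\Phi(\zeta)-\sigma:\sigma\ge0\}$ avoids $\Phi_\pm$. It then lifts to a path $\zeta(\sigma)$ with $\zeta(0)=\zeta$ and $\Phi(\zeta(\sigma))=\Phi(\zeta)-\sigma$. This path tends to infinity with argument tending to $\pi$ or $\pm\pi/3$. The limit of $\Psi$ along it is real, so integration along the path gives
$$a=\operatorname{Im}\big(e^{\tau\Phi}P_\tau\big),\qquad P_\tau(\zeta)=\tau\int_0^\infty\frac{p(\zeta(\sigma))}{\Phi'(\zeta(\sigma))}\,e^{-\tau\sigma}\,d\sigma .$$
The quotient $p/\Phi'$ is bounded and continuous along the path. Hence $P_\tau\to p/\Phi'$ almost everywhere.

The critical points are nondegenerate and $p/\Phi'$ is bounded at infinity. Therefore
$$|p/\Phi'|\le C\Big(1+\sum_\pm|\Phi-\Phi_\pm|^{-1/2}\Big)\quad\text{on }\mathbb C .$$
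For $\alpha\in\mathbb C$ we also have the elementary bound
$$\tau\int_0^\infty|\alpha-\sigma|^{-1/2}e^{-\tau\sigma}\,d\sigma\le C\min\{|\alpha|^{-1/2},\tau^{1/2}\}.$$
Together these give
$$|P_\tau|\le C\Big(1+\sum_\pm\min\{|\Phi-\Phi_\pm|^{-1/2},\tau^{1/2}\}\Big).$$

The zeros of $\Phi-\Phi_\pm$ have order at most two, so $|\Phi-\Phi_\pm|^{-1/2}\in L^1(\Omega)$. By dominated convergence, $P_\tau\to p/\Phi'$ in $L^1(\Omega)$. Moreover,
$$\|e^{-\varphi}a\|^2\le\|P_\tau\|_{L^\infty}\|P_\tau\|_{L^1}\le C\tau^{1/2},\qquad\|e^\varphi b\|\le C .$$
Since $\kappa=C\tau^{-1/2}$, the right-hand side of (4.6) is $O(\tau^{-1/4})$.

On the left-hand side we have
$$2ab=\operatorname{Re}\big(P_\tau e^{2i\tau\operatorname{Im}\Phi}\big)-\operatorname{Re}P_\tau .$$
The gradient of $\operatorname{Im}\Phi$ vanishes at only two points. By the Riemann–Lebesgue lemma in local coordinates, the oscillating factor tends to zero weakly* in $L^\infty(\Omega)$. Thus every component $h_j$ satisfies
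$$\int_\Omega h_j\operatorname{Re}\frac p{\Phi'}\,dy=0\qquad\text{for }p=1\text{ and }p=\zeta .$$

Extend $h_j$ by zero to the upper half-plane, and then evenly to a function $\tilde h_j$ on $\mathbb C$. Reflection turns $p/\Phi'$ into its complex conjugate, so $\int\tilde h_j\,p/\Phi'\,dy=0$ for both choices of $p$. Since $(\zeta+it)/\Phi'=1/(\zeta-\zeta_0)$, we conclude that
$$\int_{\mathbb C}\frac{\tilde h_j}{\zeta-\zeta_0}\,dy=0 .$$
This holds for all $\zeta_0$ in the upper half-plane, and by conjugation for all $\zeta_0$ in the lower one. The Cauchy transform of $\tilde h_j$ therefore vanishes almost everywhere. Applying $\bar\partial$ gives $\tilde h_j=0$. □

There is no restriction on the size or sign of $\hat q$, so the theorem includes the Helmholtz equation at any fixed non-resonant frequency. Through the substitution $\hat q=\Delta\sqrt\sigma/\sqrt\sigma$, it also applies to uniformly positive conductivities $\sigma\in W^{2,\infty}(\Omega)$ whose Cauchy data on $\Gamma$ are known. For uniqueness among scalar coefficients with local data in the plane, see [15] and, for bounded conductivities, [14].

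### 4.2 Error Estimates with Finitely Many Experiments

Let $d\ge3$ and $\Gamma=\partial\Omega$, and suppose that only $N$ experiments are carried out. We now take $H=\mathbb R^N$, $X=H^2(\Omega)^N$, $Au=-\Delta u$, $Bu=u$ and $Eu=(E_0u_i)_{i\le N}$. The exact state is $(\hat u_1,\dots,\hat u_N)$. Put
$$\varepsilon_N=\sup\Big\{\operatorname{dist}_{L^2(\partial\Omega)}\big(g,\operatorname{span}\{g_1,\dots,g_N\}\big):\ \|g\|_{H^{3/2}(\partial\Omega)}\le1\Big\}.$$
By compactness, $\varepsilon_N\to0$ as $N\to\infty$. Parameters are extended by zero to $\mathbb R^d$.

**Theorem 4.4.** *Let Assumption 1 hold with $d\ge3$, and let $\delta+\varepsilon_N\le\frac12$. Every ensemble that satisfies (3.1) at a level $(\mathcal P,N)$ obeys*
$$\big(\mathbb E\|q-\hat q\|_{H^{-1}(\mathbb R^d)}^2\big)^{1/2}\le C\big(|\log(\delta+\varepsilon_N)|^{-1}+\rho^{1/2}\big)^{2/d}. \tag{4.8}$$
*The same bound holds for $\|q^\delta-\hat q\|_{H^{-1}(\mathbb R^d)}$, where $q^\delta$ is the output of Method 1. The constant depends only on $\Omega$, $M$ and the constant in (4.2). In particular, it does not depend on $R$.*

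*Proof.* Regard $u$ and $h=q-\hat q$ as functions with values in $W=L^2(\mu)$, and write $\|\cdot\|_K$ for the norm of $L^2(K;W)$. By adding real and imaginary parts in (3.1), we obtain
$$\|-\Delta u_\xi+sq\|_K\le M\|u_\xi-s\|_K+\delta|K|^{1/2}(|\xi|^2+|s|^2)^{1/2} \tag{4.9}$$
for all $\xi\in\mathbb C^N$ and $s\in\mathbb C$, where $u_\xi=\sum_i\xi_iu_i$. The choice $(\xi,s)=(0,1)$ gives $\|h\|\le C$.

Put
$$\tau=\min\{c_0|\log(\delta+\varepsilon_N)|,\ \rho^{-1/2}\},$$
with a small constant $c_0>0$ to be fixed below. It suffices to bound the left-hand side of (4.8) by $C\tau^{-2/d}$. Since $\|h\|\le C$, we may assume that $\tau$ exceeds any fixed constant.

Let $|\omega|\le\tau$, and take $\varphi,a,b$ from (4.7). Lemma 4.2(b) provides a solution $v$ with
$$\|e^{-\varphi}(v-a)\|\le C/\tau,\qquad\|v\|_{H^2}\le e^{C\tau}.$$
Let $\xi$ consist of the first $N$ coefficients of $v|_{\partial\Omega}$ in the basis $(g_i)$. Then $|\xi|\le e^{C\tau}$, and (4.2) gives $\|\hat u_\xi-v\|\le e^{C\tau}\varepsilon_N$.

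Let $s$ be equal, on each cell, to one of the values of $a$ on that cell. Since $\tau\rho\le1/\tau\le1$, we have
$$e^{-\varphi}|a-s|\le C/\tau,\qquad\|e^{-\varphi}sh\|\le C,\qquad\|e^{-\varphi}(\hat u_\xi-s)\|\le C/\tau+e^{C\tau}\varepsilon_N. \tag{4.10}$$

For $w=u_\xi-\hat u_\xi$, the state equation gives
$$-\Delta u_\xi+sq=-(\Delta w-sh)+\hat q\,(s-\hat u_\xi).$$
Hence (4.9) implies
$$\|\Delta w-sh\|_K\le M\|w\|_K+2M\|\hat u_\xi-s\|_K+e^{C\tau}\delta|K|^{1/2}.$$
The weight $e^{-\varphi}$ varies on each cell by a factor of at most $3$. Multiplying by it and summing the squares over the cells, we obtain
$$\|e^{-\varphi}(\Delta w-sh)\|\le3M\|e^{-\varphi}w\|+C/\tau+e^{C\tau}(\delta+\varepsilon_N).$$

By (3.2), $\|E_0w\|\le3\delta|\xi|$. Lemma 4.2(c) with $F=sh$, together with (4.10), now yields
$$\Big|\int_\Omega e^{-i\omega\cdot y}h\,dy\Big|\le\Big|\int_\Omega bsh\,dy\Big|+\frac C\tau\le\frac C\tau+e^{C\tau}(\delta+\varepsilon_N).$$
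The constants so far do not depend on $c_0$. We choose $c_0$ so small that the last term is at most $1/\tau$.

As in [2], we split the Fourier integral, here at $|\omega|=\tau^{2/d}$. This gives
$$\mathbb E\|h\|_{H^{-1}(\mathbb R^d)}^2\le C\tau^{2(d-2)/d}\tau^{-2}+C\tau^{-4/d}\|h\|^2\le C\tau^{-4/d}.$$
The assertion about $q^\delta$ follows from Jensen's inequality. □

A logarithmic rate is what the instability of the problem allows [22]. We do not claim that the exponent is optimal.

**Corollary 4.5.** *Let Assumption 1 hold, let $\Omega$ be the unit ball with $d\ge3$, and let $\hat q$ vanish near $\partial\Omega$. Put $n=\lceil|\log\delta|\rceil$ and $R=1/\delta$. Use the spherical harmonics of degree at most $n$ as Dirichlet data, and cells of diameter at most $n^{-2}$ and measure at least $c_1n^{-2d}$, with $c_1>0$ fixed. For all sufficiently small $\delta$, Method 1 stops after $O(|\log\delta|^{8d-3})$ steps, and*
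$$\|q^\delta-\hat q\|_{H^{-1}(\mathbb R^d)}\le C|\log\delta|^{-2/d}.$$

*Proof.* The norm of $\hat x$ grows polynomially in $n$, so $\hat x\in\mathcal B$ for small $\delta$. We have $N=O(n^{d-1})$ and $|\mathcal P|=O(n^{2d})$. Hence $m=O(n^{4d-2})$ and $\log(\bar c/\delta^2)=O(n)$. Lemma 3.1 gives the number of steps.

In the proof of Theorem 4.4, the quantity $\varepsilon_N$ serves only to approximate the trace of $v=a+G_-(\hat qv)$. By the construction of $G_-$, this function extends harmonically to a fixed annulus around the unit sphere, with $L^2$-norm at most $e^{C\tau}$. Its spherical harmonics of degree greater than $n$ therefore contribute at most $e^{C\tau-c_2n}$, for some $c_2>0$. Thus $\varepsilon_N$ may be replaced by $\delta^{c_2}$ in (4.8). □

### 4.3 Identification of a Potential in the Wave Equation

Let $\partial\Omega$ be smooth, and write $\Omega_T=\Omega\times(0,T)$ and $\Box=\partial_t^2-\Delta$. We consider one experiment for the equation $\Box u+qu=f$. Take $H=L^2(0,T)$, $A=\Box$, $Bu=u$, and
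$$X=\{u\in H^2(\Omega_T):\ \Box u\in H^1(0,T;L^2(\Omega))\}$$
with the graph norm. The operator $E$ collects the two initial values, the Dirichlet values on $\partial\Omega\times(0,T)$ and the Neumann values on $\Gamma\times(0,T)$, all measured in $L^2$.

**Assumption 2.** There is $y_0\notin\overline\Omega$ with
$$\Gamma\supset\{y\in\partial\Omega:(y-y_0)\cdot\nu\ge0\},\qquad T>\sup_{y\in\Omega}|y-y_0| .$$
Moreover, $\hat u\in X$, $\partial_t\hat u\in L^2(0,T;L^\infty(\Omega))$, and $|\hat u(\cdot,0)|$ has a positive lower bound.

We use the following consequence of the Carleman estimates in [5, Section 2], obtained by odd extension in time. Under these geometric conditions, there is a smooth weight with $\varphi(y,t)\le\varphi(y,0)$ such that, for all large $\tau$,
$$\tau^{1/2}\int_\Omega e^{2\tau\varphi(\cdot,0)}|\partial_tv(\cdot,0)|^2+\tau^3\int_{\Omega_T}e^{2\tau\varphi}|v|^2\le C\int_{\Omega_T}e^{2\tau\varphi}|\Box v|^2. \tag{4.11}$$
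Here $v$ is any function of finite energy with $\Box v\in L^2(\Omega_T)$, $v(\cdot,0)=0$, $v=0$ on $\partial\Omega\times(0,T)$ and $\partial_\nu v=0$ on $\Gamma\times(0,T)$.

**Theorem 4.6.** *Under Assumption 2, Condition $U(L)$ holds for every $L>0$. Consequently, the relaxation is exact and Method 1 converges in the sense of Corollary 3.4.*

*Proof.* We follow the argument of Bukhgeim and Klibanov [7]. Take a sequence as in $U(L)$, and put $w=(w_j)$, $h=(h_j)$ and $r=\Box w+h\hat u$. For almost every $y$, both $r(y,\cdot)$ and $w(y,\cdot)$ belong to $H^1(0,T;\ell^2)$, and (3.4) holds at $y$ for all $\xi\in L^2(0,T)$.

By density, it holds for every continuous linear functional $\xi$ on $H^1(0,T)$. Taking for $\xi$ the evaluation at $t=0$, and then difference quotients, we find
$$r(\cdot,0)=0,\qquad|\partial_tr|\le L|\partial_tw|\ \text{ a.e. in }\Omega_T .$$

The components of $v=\partial_tw$ thus solve
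$$\Box v=\partial_tr-h\,\partial_t\hat u,\qquad v(\cdot,0)=0,\qquad\partial_tv(\cdot,0)=-h\,\hat u(\cdot,0).$$
They have finite energy and satisfy the boundary conditions required in (4.11). Summing (4.11) over the components gives
$$\tau^{1/2}\int_\Omega e^{2\tau\varphi(\cdot,0)}|h|^2+\tau^3\int_{\Omega_T}e^{2\tau\varphi}|v|^2\le CL^2\int_{\Omega_T}e^{2\tau\varphi}|v|^2+C\int_\Omega e^{2\tau\varphi(\cdot,0)}|h|^2 .$$
For large $\tau$ this forces $h=0$ and $v=0$. Since $w(\cdot,0)=0$, we also have $w=0$. □

## 5 Conclusions and Outlook

Keeping state and parameter as separate unknowns gives access to a convex structure. For bilinear state equations, a linear uniqueness condition for vector-valued functions makes the Lagrangian relaxation exact. One method then regularizes the Calderón problem under Assumption 1 and the hyperbolic problem under Assumption 2, with no information about the potential beyond a bound.

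The results have several limitations.

* They concern Method 1 and do not imply global convergence of the methods in [8].
* The convergence is weak, and a rate has been proved only for the elliptic problem with $d\ge3$.
* The iteration bounds count quadratic programs in function space and have high polynomial degree. We have not analyzed the discretization of the state or carried out numerical experiments.
* The constants depend on $M$, so nothing is asserted about high frequencies at a fixed noise level.

We have not established Condition $U(L)$ for local data in dimension $d\ge3$ or for first-order coefficients. Discontinuous conductivities fall outside the framework, because the corresponding operator $B$ is not compact. On the computational side, Theorems 3.3 and 4.4 apply to every ensemble satisfying (3.1). The ellipsoid update can therefore be replaced by any faster solver that produces such an ensemble.

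## References

[1] G. S. Alberti, R. Petit, S. Sanna, *A convex lifting approach for the Calderón problem*, arXiv:2507.00645 (2025).

[2] G. Alessandrini, *Stable determination of conductivity by boundary measurements*, Appl. Anal. **27** (1988), 153–172.

[3] G. Angeris, *A note on generalizing power bounds for physical design*, arXiv:2208.04411 (2022).

[4] G. Angeris, J. Vučković, S. Boyd, *Heuristic methods and performance bounds for photonic design*, Optics Express **29** (2021), 2827–2854.

[5] L. Baudouin, M. de Buhan, S. Ervedoza, *Global Carleman estimates for waves and applications*, Comm. Partial Differential Equations **38** (2013), 823–859.

[6] A. L. Bukhgeim, *Recovering a potential from Cauchy data in the two-dimensional case*, J. Inverse Ill-Posed Probl. **16** (2008), 19–33.

[7] A. L. Bukhgeim, M. V. Klibanov, *Global uniqueness of a class of multidimensional inverse problems*, Soviet Math. Dokl. **24** (1981), 244–247.

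[8] M. Burger, W. Mühlhuber, *Iterative regularization of parameter identification problems by sequential quadratic programming methods*, Inverse Problems **18** (2002), 943–970.

[9] Z. Fang, L. Demanet, *Lift and relax for PDE-constrained inverse problems in seismic imaging*, IEEE Trans. Geosci. Remote Sens. **59** (2021).

[10] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

[11] M. Hanke, *A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems **13** (1997), 79–95.

[12] B. Harrach, *The Calderón problem with finitely many unknowns is equivalent to convex semidefinite optimization*, SIAM J. Math. Anal. **55** (2023), 5666–5684.

[13] B. Harrach, *A fully globalized solver for discretized inverse elliptic coefficient problems with exact data*, arXiv:2609.03631 (2026).

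[14] B. Harrach, *The planar Calderón problem with local boundary measurements*, arXiv:2612.41631.

[15] O. Yu. Imanuvilov, G. Uhlmann, M. Yamamoto, *The Calderón problem with partial data in two dimensions*, J. Amer. Math. Soc. **23** (2010), 655–691.

[16] V. Isakov, *On uniqueness in the inverse conductivity problem with local data*, Inverse Probl. Imaging **1** (2007), 95–105.

[17] B. Kaltenbacher, *Regularization based on all-at-once formulations for inverse problems*, SIAM J. Numer. Anal. **54** (2016), 2594–2618.

[18] B. Kaltenbacher, *Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton-type methods via range invariance*, IMA J. Numer. Anal. **44** (2024).

[19] B. Kaltenbacher, P. Manns, *Locally-averaged McCormick relaxations for discretization-regularized inverse problems*, arXiv:2601.01995 (2026).

[20] M. V. Klibanov, J. Li, W. Zhang, *Convexification of electrical impedance tomography with restricted Dirichlet-to-Neumann map data*, Inverse Problems **35** (2019), 035005.

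[21] Z. Kuang, O. D. Miller, *Computational bounds to light–matter interactions via local conservation laws*, Phys. Rev. Lett. **125** (2020), 263607.

[22] N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems **17** (2001), 1435–1444.

[23] A. Megretski, S. Treil, *Power distribution inequalities in optimization and robustness of uncertain systems*, J. Math. Systems Estim. Control **3** (1993), 301–319.

[24] J. J. Moré, D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput. **4** (1983), 553–572.

[25] A. I. Nachman, *Reconstructions from boundary measurements*, Ann. of Math. **128** (1988), 531–576.

[26] A. Nemirovski, S. Onn, U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. **35** (2010), 52–78.

[27] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, C. W. Clark, eds., *NIST Handbook of Mathematical Functions* (Cambridge University Press, 2010).

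[28] N. Z. Shor, *Quadratic optimization problems*, Soviet J. Comput. Systems Sci. **25** (1987), 1–11.

[29] J. Sylvester, G. Uhlmann, *A global uniqueness theorem for an inverse boundary value problem*, Ann. of Math. **125** (1987), 153–169.
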